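# Linear Complementarity Problems with Bounded Principal Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Total unimodularity gives linear programs both integral solutions and a strongly polynomial algorithm. Cunningham and Geelen showed that principal unimodularity extends the first property to linear complementarity problems, and we ask whether it extends the second. For symmetric principally unimodular matrices the problem is NP-complete. For integral *sufficient* principally unimodular matrices we give a strongly polynomial algorithm. More generally, if $M$ is an integral sufficient $n$ by $n$ matrix whose principal minors are at most $\Delta$, then the problem can be solved in $n^{O(1+\log\Delta)}$ arithmetic operations. Nothing is assumed about the other minors. The reason is that, when such a matrix is irreducible, its principal minors control its entries and its handicap. For $\Delta=1$ the entries are at most $2$ in absolute value. For fixed $\Delta\ge2$ they are $O(n^{\lfloor\log_2\Delta\rfloor-1})$. Both bounds on the entries are best possible.

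## Introduction

Let $V$ be a set of $n$ elements and let $M$ be a real $V$ by $V$ matrix. We write $M[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $M[X]$ for $M[X,X]$. The empty matrix has determinant $1$. The *linear complementarity problem* $(q,M)$ asks for vectors $w,z$ such that

$$w=Mz+q,\qquad w,z\ge0,\qquad w_vz_v=0\quad(v\in V).$$

If $M[X]$ is nonsingular, the equation $w=Mz+q$ is satisfied by exactly one pair with $w_X=0$ and $z_{V\setminus X}=0$. This is the *basic pair* for $X$, and it is a *basic solution* if it is nonnegative.

Cunningham and Geelen [5] proved that an integral matrix $M$ has only integral basic solutions, for all integral $q$, exactly when it is *principally unimodular* (PU), that is, when all its principal minors are $0$ or $\pm1$. This generalizes the Hoffman–Kruskal theorem on totally unimodular matrices. By a theorem of Tardos [12], linear programs with totally unimodular matrices are also solvable in strongly polynomial time. So it is natural to ask whether a restriction on the *principal* minors alone can make $(q,M)$ easy.

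Some further hypothesis is needed, as Proposition 5 will show, and we use the standard one. Call $z_v(Mz)_v$, for $v\in V$, the *products* of the vector $z$. The matrix $M$ is *column sufficient* if, whenever the products of a vector are all nonpositive, they are all zero. It is *sufficient* if both $M$ and $M^T$ are column sufficient [4]. This class contains the positive semidefinite matrices, symmetric or not, and the *P-matrices*, whose principal minors are all positive. Whether $(q,M)$ is solvable in polynomial time for sufficient $M$, or even for P-matrices, is open [7, 11].

Throughout, $\Delta$ is a positive integer, $\ell=\lfloor\log_2\Delta\rfloor$, and

$$K(n,\Delta)=\begin{cases}2&\text{if }\Delta=1,\\ 25\,\Delta^4\,(1+3n/\ell)^{\ell-1}&\text{if }\Delta\ge2.\end{cases}$$

Our main result is the following.

**Theorem 1** *There is an algorithm that, given an integral sufficient $n$ by $n$ matrix $M$ and a rational vector $q$, finds a basic solution of $(q,M)$ or determines that there is no solution. If the principal minors of $M$ are at most $\Delta$, then the number of arithmetic operations is polynomial in $n$ and $K(n,\Delta)$. For each fixed $\Delta$ the algorithm is strongly polynomial.*

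The number of operations is therefore $n^{O(1+\log\Delta)}$, and it is $2^{o(n)}$ whenever $\Delta=2^{o(n)}$. The algorithm assumes that $M$ is sufficient, but it does not need to know $\Delta$. Together with the theorem of [5], this answers our question.

**Corollary 2** *Let $M$ be integral, sufficient and PU, and let $q$ be integral. In strongly polynomial time one can find an integral solution of $(q,M)$, or determine that it has no real solution.* □

Theorem 1 rests on a structural result. The *components* of $M$ are the strong components of the digraph of its nonzero entries, and $M$ is *irreducible* if it has only one. The *handicap* $\kappa(M)$ is the least $\kappa\ge0$ such that, for every vector, the negative products have total absolute value at most $1+4\kappa$ times the sum of the positive products. The *optimized handicap* $\kappa^*(M)$ is the infimum of $\kappa(D_1MD_2)$ over positive diagonal matrices $D_1,D_2$. We abbreviate $S\cup\{i\}$ to $S+i$.

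**Theorem 3** *Let $M$ be an integral sufficient $n$ by $n$ matrix whose principal minors are at most $\Delta$, and let $K=K(n,\Delta)$.*

*(a) If $i,j$ are distinct elements of the same component, then $|\det M[S+i,S+j]|\le K$ for all $S\subseteq V\setminus\{i,j\}$. In particular, if $M$ is irreducible, then its entries are at most $K$ in absolute value.*

*(b) We have $\kappa^*(M)\le n^2K^2/4$. If $M$ is irreducible, then $\kappa(M)\le n^2K^2/4$.*

For $\Delta=1$ the bound in (a) is attained by the irreducible, positive semidefinite, PU matrix

$$\begin{pmatrix}1&2&1\\0&1&1\\-1&-1&0\end{pmatrix}.$$

For $\Delta=2,3$ the bound is a constant. For $\Delta\ge4$ and $n\ge2\ell$, the next result shows that it is best possible up to a factor polynomial in $\Delta$.

**Theorem 4** *Let $\ell\ge2$, $n\ge2\ell$ and $g=\lfloor(n-2)/(2\ell-2)\rfloor$. There is an irreducible integral $n$ by $n$ P-matrix $H$ whose principal minors are at most $2^\ell$, which has an entry $\pm g^{\ell-1}$, and which satisfies $1+4\kappa^*(H)\ge g^{\ell-1}/4$.*

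The closest earlier algorithms are those governed by the handicap. Väliaho [13] proved that the sufficient matrices are those of finite handicap. Kojima, Megiddo, Noma and Yoshise [10] solve $(q,M)$ in time polynomial in the input length $L$ and in $\kappa(M)$. E.-Nagy and Végh [7] replace $\kappa$ by $\kappa^*$, and Ma, Végh and Vladu [11] reduce the dependence on $\kappa$ to $\sqrt\kappa$. The general upper bound on the handicap is $2^{O(L)}$ [7]. Exponential handicap occurs even for a triangular matrix with unit diagonal [6], and such a matrix is PU. As far as we know, no bound on $\kappa^*$ in terms of the principal minors has been given before, and no polynomial algorithm was known even for sufficient PU matrices. We show in the Remarks that these matrices cannot in general be scaled to be positive semidefinite. For more on integral solutions, see Chandrasekaran, Kabadi and Sridhar [2].

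## Without sufficiency

It is proved in [5] that, for integral data with $M$ rank-symmetric and PU, a solvable problem has an integral solution. Part (a) below shows that deciding solvability is nevertheless hard. Part (b) is a form of the known hardness for matrices with nonnegative principal minors [10, Section 3.4].

**Proposition 5** *Deciding whether $(q,M)$ has a solution is NP-complete in each of the following cases.*

*(a) $M$ is symmetric and totally unimodular.*

*(b) $M$ is integral, and all its nonempty principal minors are zero.*

**Proof** Membership in NP is standard. Take an instance of exact cover by 3-sets. Introduce a variable $x_F\in\{0,3\}$ for each set $F$, and a variable $x_{Fe}\in\{0,1\}$ for each $e\in F$. Impose $\sum_ex_{Fe}=x_F$ for each $F$, and $\sum_Fx_{Fe}=1$ for each $e$. The instance now has the form

$$Qx=f,\qquad x_i\in\{0,a_i\}\ \text{ for all }i,$$

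where $Q$ is totally unimodular and $a>0$.

For (a), let $R=(Q\ \ Q)$, $\bar a=(a,0)$ and $b=(\mathbf 1,0)$. Consider the problem with $z=(x,y,\lambda,\mu)$ and

$$w=\bigl(b-y+R^T(\lambda-\mu),\ \ \bar a-x,\ \ Rx-f,\ \ f-Rx\bigr).$$

Its matrix is $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ with $A=(-I\ \ R^T\ \ {-R^T})$, which is symmetric and totally unimodular. In a solution, the second half of $x$ vanishes, and the first half satisfies $Qx=f$ and $0\le x\le a$. Moreover $Q^T(\lambda-\mu)\ge0$, by the second half of the first block of $w$. So if $x_i<a_i$, then $y_i=0$, the coordinate of $w$ paired with $x_i$ is at least $1$, and $x_i=0$. Conversely, an exact cover gives a solution with $\lambda=\mu=0$, where $y_i=1$ if $x_i>0$ and $y_i=0$ otherwise.

For (b), take variables $x'$ paired with $w=0$, and variables $x$ paired with $w=a-x'$. Write $x=x'$ and $Qx=f$ as inequalities, and give each inequality a new row and a zero column. The resulting matrix is strictly lower triangular, and the problem is solvable exactly when there is an exact cover. □

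## Sufficient matrices

Write $p(S)=\det M[S]$. If $p(X)\ne0$, the *principal pivot* $M*X$ is obtained from the system $w=Mz$ by exchanging the roles of $w_X$ and $z_X$. It is an involution, and it leaves the set of vectors of products unchanged.

We use the following standard facts [3, 4]; see also [7, Lemma 2.5]. Sufficiency is preserved by transposition, by passing to principal submatrices, by principal pivoting, and by diagonal similarity. A sufficient matrix has nonnegative principal minors. If $M$ is sufficient and $w=Mz+q$ has a nonnegative solution, then $(q,M)$ has a solution.

By [5, Theorems 7 and 8], every minor of $M*X$ is, up to sign, a minor of $M$ divided by $p(X)$. In particular,

$$\det (M*X)[S]=\frac{p(X\mathbin{\triangle}S)}{p(X)},\qquad (M*X)_{ij}=\pm\frac{\det M[S'+i,S'+j]}{p(X)},\tag{1}$$

where $\triangle$ is symmetric difference, $i\ne j$, and $S'=X\setminus\{i,j\}$.

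If $M[Y,V\setminus Y]=0$, then $(M*X)[Y,V\setminus Y]=0$. Indeed, the blocks of $M*X$ are formed from those of $M$ by sums, products and inversion, all of which preserve block triangularity. Hence pivoting does not change the components.

From now on, a vector indexed by a subset of $V$ is extended by zeros when necessary.

**Lemma 6** *Let $M$ be column sufficient, and let $v\notin S$. If $M[S]$ is singular and the columns of $M[S+v,S]$ are independent, then $M[S+v]$ is nonsingular.*

**Proof** Suppose that $x$ and $x'$ are nonzero vectors in the kernels of $M[S]$ and $M[S+v]$. By independence, $(Mx)_v\ne0$ and $x'_v\ne0$. The products of $x+\lambda x'$ are zero, except for the one at $v$, which is $\lambda x'_v(Mx)_v$. This is negative for a suitable $\lambda$, a contradiction. □

**Lemma 7** *Let $M$ be sufficient, and let $i,j$ be distinct elements outside $S$. If $\det M[S+i,S+j]\ne0$, then $p(S)\,p(S+i+j)\ne0$ or $p(S+i)\,p(S+j)\ne0$.*

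**Proof** The matrix $M[S+i,S]$ has independent columns, and $M[S,S+j]$ has independent rows. So if $p(S)=0$, then Lemma 6, applied to $M$ and to $M^T$, gives $p(S+i)p(S+j)\ne0$.

Now suppose that $p(S)\ne0$ and $p(S+i)p(S+j)=0$, and let $N=M*S$. By (1), $N_{ij}\ne0$, and $N_{jj}=0$ or $N_{ii}=0$. Apply Lemma 6 to $N$ and the set $\{j\}$, or to $N^T$ and the set $\{i\}$. It shows that $N[\{i,j\}]$ is nonsingular, so $p(S+i+j)\ne0$. □

The next lemma is known; compare [1] and [5, Theorem 2].

**Lemma 8** *If $M$ is column sufficient and $(q,M)$ has a solution, then it has a basic solution. For rational data, a solution can be converted to a basic one in polynomial time.*

**Proof** Write the system as $Iw-Mz=q$, and let $F$ be the set of columns of $(I\ \ {-M})$ whose variables are nonzero. By the usual reduction to a vertex, we may shrink the support until $F$ is independent. The set $F$ contains at most one column from each complementary pair.

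Suppose that neither column of the pair $v$ is in $F$, and that both are spanned by $F$. Then the system $w=Mz$ has a solution with $(w_v,z_v)=(1,0)$ and another with $(w_v,z_v)=(0,1)$, whose other nonzero variables all belong to $F$. Their difference has product $-1$ at $v$ and $0$ elsewhere, which is impossible. So one of the two columns can be added to $F$, keeping it independent. Repeating this gives a complementary basis. □

## Hessenberg matrices

In this section $H=(h_{ab})$ is indexed by $\{1,\dots,m\}$, where $m\ge1$, and it is *normalized Hessenberg*: $h_{a+1,a}=-1$, and $h_{ab}=0$ for $a>b+1$. Let $U=(u_{st})$ be the upper triangular matrix indexed by $\{0,\dots,m\}$ with

$$u_{st}=\det H[\{s+1,\dots,t\}]\qquad(0\le s\le t\le m).$$

Its diagonal entries are $1$. Expansion along the last column gives

$$u_{st}=\sum_{a=s+1}^{t}u_{s,a-1}\,h_{at}\qquad(s<t),\tag{2}$$

which is equivalent to

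$$h_{at}=-(U^{-1})_{a-1,t}\qquad(1\le a\le t\le m).\tag{3}$$

Conversely, (3) defines a matrix $H$ from any upper triangular $U$ with unit diagonal.

A principal submatrix of $H$ is block triangular, with one block for each maximal run of consecutive indices. Hence the principal minors of $H$ are exactly the numbers

$$u_{s_1t_1}u_{s_2t_2}\cdots u_{s_kt_k}\qquad(s_1<t_1<s_2<t_2<\dots<s_k<t_k).\tag{4}$$

*Reflecting* $H$ in its antidiagonal preserves both the normalized form and sufficiency, and it replaces $u_{st}$ by $u_{m-t,m-s}$.

**Lemma 9** *Let $H$ be sufficient, and suppose that $u_{st}=0$, where $s<t$.*

*(a) If $s\ge1$, then $u_{s-1,t}\ne0$, and $u_{rt}=u_{r,s-1}\,u_{s-1,t}$ for all $r<s$.*

*(b) If $t<m$, then $u_{s,t+1}\ne0$, and $u_{sr}=u_{s,t+1}\,u_{t+1,r}$ for all $r>t$.*

**Proof** By reflection it is enough to prove (a). Let $S=\{s+1,\dots,t\}$. The rows of $H[S,S+s]$ are independent, because the columns $s,\dots,t-1$ form a nonsingular triangular matrix. So Lemma 6, applied to $H^T$, gives $u_{s-1,t}\ne0$.

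A vector in the kernel of $H[S]$ is determined by its last coordinate, so this kernel is spanned by a vector $x$ with $x_t=1$. For $1\le v<s$ the matrix $H[S+v]$ is block triangular, and hence singular. By Lemma 6, $(Hx)_v=0$.

Now replace the last column of $H[\{r+1,\dots,t\}]$ by the corresponding part of $Hx$. The determinant does not change, and the new column vanishes outside row $s$. Expanding as in (2) gives $u_{rt}=u_{r,s-1}(Hx)_s$. The case $r=s-1$ shows that $(Hx)_s=u_{s-1,t}$. □

Suppose that $H$ is sufficient. For $0\le s<t\le m+1$, call $s$ and $t$ *equivalent* if $u_{s,t-1}=0$. Let $r<s<t$. If $s,t$ are equivalent, then Lemma 9(a) shows that $r$ is equivalent to both or to neither. If $r,s$ are equivalent, then Lemma 9(b) shows the same for $t$. So we obtain an equivalence relation on $\{0,\dots,m+1\}$. Writing $c(s)$ for the class of $s$, we have

$$u_{st}=0\iff c(s)=c(t+1)\qquad(s\le t).\tag{5}$$

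In particular, $c(s)\ne c(s+1)$.

The inverse of a triangular $0,1$ matrix can have exponentially large entries. The next lemma shows that the pattern (5) prevents this. A *short combination* is a linear combination whose coefficients have total absolute value at most $3$.

**Lemma 10** *Let $H$ be sufficient, let $B\subseteq\{0,\dots,m\}$ be a set of consecutive indices such that $U[B]$ is a $0,1$ matrix, and let $W=U[B]^{-1}$.*

*(a) The entries of $W$ are at most $2$ in absolute value.*

*(b) If the indices in $A$ precede those in $B$, then each column of $U[A,B]\,W$ is a short combination of the columns of $U[A,B]$.*

*(c) If the indices in $A$ follow those in $B$, then each row of $W\,U[B,A]$ is a short combination of the rows of $U[B,A]$.*

**Proof** Let $x$ be column $t$ of $W$, so that $x_t=1$ and $x_j=0$ for $j>t$. For $s\in B$ with $s\le t$, and for each class $\gamma$, put

$$\sigma_s(\gamma)=\sum\bigl(x_j:\ s\le j\le t,\ c(j+1)=\gamma\bigr).$$

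By (5), row $s$ of the equation $U[B]x=e_t$ reads

$$\sum_{\gamma\ne c(s)}\sigma_s(\gamma)=\delta_{st},\tag{6}$$

where $\delta$ is the Kronecker symbol. Let $s<t$, $\alpha=c(s+1)$ and $\beta=c(s)$. The functions $\sigma_s$ and $\sigma_{s+1}$ agree except at $\alpha$, where they differ by $x_s$. Subtracting the equations (6) for $s$ and $s+1$ gives

$$\sigma_s(\alpha)=\sigma_{s+1}(\beta)-\delta_{s+1,t}.\tag{7}$$

We claim that $\sigma_s$ takes its values in $\{0,\pm1\}$, and that it is nonzero on at most two classes other than $c(s)$. This holds for $\sigma_t$, which is the indicator function of the class $c(t+1)$. It holds for $\sigma_{t-1}$, which by (7) differs from $\sigma_t$ only in having the value $0$ or $-1$ at $c(t)$. For $s<t-1$, equation (7) copies the value at $\beta$ to $\alpha$. Thus the values of $\sigma_s$ outside $\beta$ are a rearrangement of the values of $\sigma_{s+1}$ outside $\alpha$, and $\sigma_s(\beta)=\sigma_{s+1}(\beta)$. The claim follows by downward induction. Since $x_s=\sigma_s(\alpha)-\sigma_{s+1}(\alpha)$, we have (a).

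For (b), let $j<j'$ be elements of $B$ with $c(j+1)=c(j'+1)$. Then $u_{j+1,j'}=0$. By Lemma 9(a), $u_{jj'}$ is nonzero, hence equal to $1$, and $u_{rj'}=u_{rj}$ for all $r\in A$. So column $j$ of $U[A,B]$ depends only on $c(j+1)$. It follows that $U[A,B]x$ is a combination of columns with coefficients $\sigma_{\min B}(\gamma)$. By the claim, this combination is short. Part (c) follows by reflection. □

We can now bound the corner entry of $H$. The denominator $d$ below allows the result to be applied after pivoting.

**Proposition 11** *Let $H$ be sufficient, with $m\le n$. Let $d$ be a positive integer such that $d\det H[S]\in\{0,1,\dots,\Delta\}$ for every $S$, including the empty set. Then $d^2|h_{1m}|\le K(n,\Delta)$.*

**Proof** Note that $d\le\Delta$, and that $|h_{1m}|=|(U^{-1})_{0m}|$ by (3). Call an interval $[s,t]$ with $s<t$ *exceptional* if $u_{st}\notin\{0,1\}$. If there is none, then Lemma 10(a) gives $d^2|h_{1m}|\le2\Delta^2$, which is enough. So assume that there is one, in which case $\Delta\ge2$.

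**Claim** *Any family of pairwise disjoint exceptional intervals has at most $\ell$ members.*

Consider the values $u_{st}$ of the intervals in such a family. By (4), the product of any subfamily of these values is a positive multiple of $1/d$, and is at most $\Delta/d$. The integral values are at least $2$, so there are at most $\log_2(\Delta/d)$ of them. Let $\pi$ be a prime, and let $\pi^k$ be the largest power of $\pi$ dividing $d$. At most $k$ of the values have a reduced denominator divisible by $\pi$, as we see by multiplying these values together. Hence at most $\log_2d$ of the values are nonintegral. The total is at most $\log_2\Delta$, which proves the claim.

By the claim and the greedy algorithm for intervals, some set $P\subseteq\{0,\dots,m\}$ of at most $\ell$ points meets every exceptional interval. Divide $\{0,\dots,m\}$ into consecutive blocks $B_0,\dots,B_r$, namely the single points of $P$ and the maximal runs that avoid $P$. Then $r\ge1$, and each $U[B_b]$ is a $0,1$ matrix. Put $W_b=U[B_b]^{-1}$ and $U_{bb'}=U[B_b,B_{b'}]$. By the formula for the inverse of a block triangular matrix, $(U^{-1})_{0m}$ is the $(0,m)$ entry of

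$$\sum_{0=b_0<b_1<\dots<b_k=r}(-1)^k\,(W_{b_0}U_{b_0b_1}W_{b_1})\,(U_{b_1b_2}W_{b_2})\cdots(U_{b_{k-1}b_k}W_{b_k}).\tag{8}$$

Fix one term, and let $\mu_i=u_{s_it_i}$ be the largest entry of the nonnegative matrix $U_{b_{i-1}b_i}$. By Lemma 10(b) and (c), the entries of the first bracketed factor are at most $9\mu_1$ in absolute value. For $i\ge2$, those of the $i$th factor are at most $3\mu_i$.

Since $t_i\in B_{b_i}$ and $s_{i+2}\in B_{b_{i+1}}$, we have $t_i<s_{i+2}$. So, by (4), the product of the $\mu_i$ with $i$ odd is a principal minor of $H$, and so is the product with $i$ even. Therefore $\mu_1\cdots\mu_k\le(\Delta/d)^2$, and our term contributes at most

$$9(\Delta/d)^2\prod_{0<i<k}3|B_{b_i}|.$$

Summing over the terms of (8), we obtain

$$d^2|h_{1m}|\le9\Delta^2\prod_{0<b<r}\bigl(1+3|B_b|\bigr).$$

The points of $P$ contribute at most $4^\ell\le\Delta^2$ to this product. Each remaining block lies between two points of $P$, so there are at most $\ell-1$ of them, and their total size is at most $n$. If $\ell=1$ there are none. If $\ell\ge2$, the inequality of arithmetic and geometric means bounds their contribution by

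$$\Bigl(1+\frac{3n}{\ell-1}\Bigr)^{\ell-1}\le e\Bigl(1+\frac{3n}{\ell}\Bigr)^{\ell-1}.$$

Since $9e<25$, the result follows. □

## The handicap

Ma, Végh and Vladu [11, Theorem 1.1] express the handicap through the norms of the matrices $(I+TMT)^{-1}$, for $T$ positive diagonal. We use their approach, and estimate these matrices by expanding in minors.

**Lemma 12** *Let $M$ be a sufficient $n$ by $n$ matrix whose principal minors are integers, and let $K\ge1$. Suppose that $|\det M[S+i,S+j]|\le K$ for all $S$ and all distinct $i,j\notin S$. Then $1+4\kappa(M)\le n^2K^2$.*

**Proof** Let $T$ be diagonal with positive entries $t_v$. Put $N=TMT$, $t_X=\prod_{v\in X}t_v$ and $\omega(X)=p(X)t_X^2$. Then $\det(I+N)=\Omega$, where $\Omega=\sum_X\omega(X)>0$. Let $G=(I+N)^{-1}$. By Cramer's rule, $G_{ii}=\sum_{X\not\ni i}\omega(X)/\Omega$ lies in $[0,1]$. For $i\ne j$,

$$|G_{ij}|\le\frac1\Omega\sum_{S\subseteq V\setminus\{i,j\}}\bigl|\det M[S+i,S+j]\bigr|\;t_it_jt_S^2 .$$

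Nonzero principal minors are at least $1$. So, for each nonzero term of this sum, Lemma 7 and the inequality of the means give

$$2t_it_jt_S^2\le\omega(S)+\omega(S+i)+\omega(S+j)+\omega(S+i+j).$$

Hence $2|G_{ij}|\le K$. The entries of $C=2G-I=(I-N)(I+N)^{-1}$ are thus at most $K$ in absolute value, and its spectral norm is at most $nK$.

Let $w=Mz$. Put $x=T^{-1}z$ and $y=Tw=Nx$. Then $x-y=C(x+y)$, and so

$$\|x-y\|^2\le n^2K^2\|x+y\|^2.\tag{9}$$

If $z_vw_v\ne0$, take $t_v=|z_v/w_v|^{1/2}$, so that $|x_v|=|y_v|=|z_vw_v|^{1/2}$. If $z_vw_v=0$, let $t_v$ tend to $0$ or to $\infty$ in such a way that $x_v$ and $y_v$ tend to $0$. In the limit, $\|x-y\|^2$ is four times the total absolute value of the negative products of $z$, and $\|x+y\|^2$ is four times the sum of the positive products. Now (9) is the required inequality. □

## Proofs of Theorems 3, 1 and 4

Order the components $V_1,\dots,V_k$ of $M$ so that $M[V_a,V_b]=0$ whenever $a<b$.

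**Proof of Theorem 3.** For (a), we may assume that $\det M[S+i,S+j]\ne0$. By Lemma 7 there is a set $X$ with $X\setminus\{i,j\}=S$ and $d=p(X)>0$. Let $N=M*X$. Then $N$ is sufficient, all its minors are multiples of $1/d$, and its principal minors lie in $[0,\Delta/d]$. By (1), we must show that $d|N_{ij}|\le K$.

The elements $i,j$ lie in one component of $N$. Choose a shortest sequence $i=v_1,\dots,v_m=j$ such that $N_{v_{a+1}v_a}\ne0$ for $1\le a<m$. By minimality, $N_{v_av_b}=0$ for $a>b+1$, so $N[\{v_1,\dots,v_m\}]$ is Hessenberg. Let $\rho$ be the product of its subdiagonal entries. Up to sign, $\rho$ is the minor of $N$ with rows $v_2,\dots,v_m$ and columns $v_1,\dots,v_{m-1}$. Hence $|\rho|\ge1/d$.

A diagonal similarity turns this submatrix into a normalized Hessenberg matrix $H$. It preserves sufficiency, principal minors, and products of entries around cycles. In particular $|h_{1m}|=|\rho N_{ij}|$. By Proposition 11,

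$$d|N_{ij}|\le d^2|h_{1m}|\le K.$$

The assertion about entries is the case $S=\emptyset$, together with $0\le M_{ii}\le\Delta\le K$.

If $M$ is irreducible, then (b) follows from (a) and Lemma 12. In general, let $D$ be diagonal with entry $\varepsilon^a$ on $V_a$, and let $i\in V_a$ and $j\in V_b$. Replacing $M$ by $DMD^{-1}$ multiplies $\det M[S+i,S+j]$ by $\varepsilon^{a-b}$. If $a<b$, then the $(i,j)$ entry of every pivot of $M$ is zero, so this minor is zero by Lemma 7 and (1). Hence Lemma 12 applies to $DMD^{-1}$ for small $\varepsilon>0$. □

The algorithm uses two known results.

**Theorem 13 (Kojima, Megiddo, Noma and Yoshise [10]; see [7, Theorem 1.5])** *There is an algorithm that, given a rational sufficient matrix $M$ and a rational vector $q$, solves $(q,M)$ or determines that it has no solution, in time polynomial in the input length and in $\kappa(M)$. It does not need to know $\kappa(M)$.* □

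**Theorem 14 (Frank and Tardos [8])** *Given $q\in\mathbf Q^n$ and a positive integer $R$, one can find $\tilde q\in\mathbf Z^n$ with $\|\tilde q\|_\infty\le2^{4n^3}R^{n(n+2)}$, such that $b^Tq$ and $b^T\tilde q$ have the same sign for all $b\in\mathbf Z^n$ with $\|b\|_1<R$. This takes a number of arithmetic operations polynomial in $n$ and $\log R$, on numbers whose size is polynomial in the input length.* □

**Proof of Theorem 1.** Let $K=K(n,\Delta)$, and suppose first that $M$ is irreducible. Compute $\mu=\max(1,\max_{i,j}|M_{ij}|)$. By Theorem 3(a), $\mu\le K$. Apply Theorem 14 with $R=n(n\mu)^n+1$ to obtain $\tilde q$.

By Cramer's rule, each coordinate of the basic pair for $X$ has the form $b^Tq/p(X)$, where $b$ does not depend on $q$ and its nonzero entries are, up to sign, minors of $M$. Thus $\|b\|_1<R$. So the same sets $X$ give basic solutions of $(q,M)$ and of $(\tilde q,M)$. By Lemma 8, either both problems have solutions or neither does.

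The problem $(\tilde q,M)$ has length polynomial in $n$ and $\log K$, and $\kappa(M)\le n^2K^2/4$ by Theorem 3(b). Theorem 13 and Lemma 8 therefore find a suitable $X$, or show that there is no solution, in time polynomial in $n$ and $K$. We then compute the basic pair of $(q,M)$ for $X$.

For general $M$, treat the components in order. Having found $z$ on $V_1,\dots,V_{a-1}$, apply the method above to $(q',M[V_a])$, where

$$q'=q_{V_a}+\sum_{b<a}M[V_a,V_b]\,z_{V_b}.$$

If every step succeeds, we have a basic solution of $(q,M)$.

Suppose that step $a$ fails. The earlier steps may have had several solutions, so we must show that other choices would not have helped. Since $M[V_a]$ is sufficient, the system $w=M[V_a]z+q'$ has no nonnegative solution. By Farkas' lemma there is a vector $y\ge0$, supported on $V_a$, such that $y^TM[V_a]\le0$ and $y^Tq'<0$. Clearly $M^Ty$ vanishes on the later components.

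Let $v$ belong to an earlier component, and suppose that $\theta=(M^Ty)_v\ne0$. Consider the products of $y-\varepsilon\theta e_v$ with respect to $M^T$. On $V_a$ they are those of $y$, since $M[\{v\},V_a]=0$, and so they are nonpositive. At $v$ the product is $-\varepsilon\theta^2(1-\varepsilon M_{vv})$, which is negative for small $\varepsilon>0$. All the others are zero. This contradicts the column sufficiency of $M^T$.

So $M^Ty$ also vanishes on the earlier components. Hence $y^TM\le0$ and $y^Tq=y^Tq'<0$, and $(q,M)$ has no solution.

Finally, each partial solution is a basic pair of a principal subproblem, so its size is polynomial in the input length. For fixed $\Delta$, the number $K$ is polynomial in $n$, and the algorithm is strongly polynomial. □

**Proof of Theorem 4.** Let $A_0=\{0\}$ and $A_\ell=\{n\}$. Divide the even numbers $2,4,\dots,2(\ell-1)g$, in order, into sets $A_1,\dots,A_{\ell-1}$ of size $g$. Since $2(\ell-1)g\le n-2$, no two elements of $A_0\cup\dots\cup A_\ell$ are consecutive.

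Define matrices indexed by $\{0,\dots,n\}$ as follows. Let $J$ have ones on and above the diagonal, and zeros below it. Let $E_{st}=1$ if $s\in A_{i-1}$ and $t\in A_i$ for some $i$, and let $E_{st}=0$ otherwise. Put $U=J+E$, and let $H$ be the integral normalized Hessenberg matrix given by (3).

Each factor in (4) is $1$ or $2$. Any two intervals running from $A_{i-1}$ to $A_i$ intersect, so at most $\ell$ factors are $2$. Thus $H$ is a P-matrix whose principal minors are at most $2^\ell$.

We have $J^{-1}=I-Z$, where $Z$ has ones on the superdiagonal and zeros elsewhere. Since no two elements of the sets $A_i$ are consecutive, $EZE$, $e_0^TZE$ and $EZe_n$ all vanish. Also $(J^{-1})_{0n}=0$. Therefore

$$(U^{-1})_{0n}=\sum_{k\ge0}(-1)^k\bigl(J^{-1}(EJ^{-1})^k\bigr)_{0n}=\sum_{k\ge1}(-1)^k(E^k)_{0n}=(-1)^\ell g^{\ell-1}.$$

So $h=h_{1n}$ has absolute value $g^{\ell-1}$. This entry and the subdiagonal make $H$ irreducible.

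Let $N=H*\{2,\dots,n-1\}$. The numbers $u_{01}$, $u_{n-1,n}$, $u_{1,n-1}$, $u_{0,n-1}$, $u_{1n}$ and $u_{0n}$ are all $1$. Using (1), we find that

$$H[\{1,n\}]=\begin{pmatrix}1&h\\0&1\end{pmatrix},\qquad N[\{1,n\}]=\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}.$$

Hence $H$ has a vector with products $-h^2/4$ at $1$ and $1$ at $n$, and a vector with products $1$ at $1$ and $-1/4$ at $n$, all other products being zero. Positive diagonal scaling multiplies the product at $v$ by a fixed weight $\nu_v>0$. If the scaled matrix has handicap $\kappa$, and $\tau=1+4\kappa$, then $\nu_1h^2/4\le\tau\nu_n$ and $\nu_n/4\le\tau\nu_1$. Multiplying these inequalities gives $\tau\ge|h|/4$. □

## Remarks

Even for PU matrices, Theorem 1 is not a statement about positive semidefinite matrices in disguise. Let $V$ consist of $0$ and of pairs $t,t'$ for $1\le t\le k$. Define an irreducible matrix $M$ by writing $w=Mz$ as

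$$w_0=z_0+\sum_t(z_{t'}-z_t),\qquad w_t=z_t-z_{t'},\qquad w_{t'}=z_t-z_0.$$

In a principal submatrix, a complete pair $\{t,t'\}$ or an unpaired $t$ can be eliminated by a pivot of determinant $1$ that leaves the rest unchanged. What remains consists of primed indices and possibly $0$, and has determinant $0$ or $1$. So $M$ is PU.

To check sufficiency, suppose that the products of $z$ are nonpositive and that $z_0>0$. For $M$, the conditions at $t$ and $t'$ force $z_{t'}\ge z_t$. For $M^T$ they force $z_{t'}\le0$. In both cases the product at $0$ is then positive, a contradiction. By symmetry $z_0=0$. The products at $t$ and $t'$ now sum to $z_t^2$, so all products vanish.

Now scale $M$, with $\nu$ and $\tau$ as in the last proof. The vector with $z_0=z_t=1$, $z_{t'}\to\infty$ and other coordinates zero shows that $\nu_t\le\tau\nu_0$. The vector with $z_0=k/2$, all $z_t=1$ and all $z_{t'}=0$ shows that $\nu_0k^2/4\le\tau\sum_t\nu_t$. Hence $\tau\ge\sqrt k/2$, and for $k\ge5$ no positive scaling makes $M$ positive semidefinite. With Theorem 3, this places the largest optimized handicap of an integral sufficient PU matrix between order $\sqrt n$ and order $n^2$. We do not know the correct order.

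Theorem 4 shows that, for fixed $\Delta$, a running-time bound obtained through the optimized handicap must have an exponent that grows like $\log\Delta$. It says nothing about other methods. Indeed, problems with Hessenberg P-matrices are solvable in polynomial time, by a result of Gärtner and Sprecher [9]. We do not know whether the dependence on $\Delta$ in Theorem 1 can be made polynomial. A bound polynomial in $n$ and $\log\Delta$ would settle the general problem for sufficient matrices.
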